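\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\Go}{\mathring{G}}
\newcommand{\f}{\frac}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The Critical Sobolev Exponent for Bulk Linear Eigenvalue Statistics\\ of Delocalized Gaussian Band Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
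\maketitle

\begin{abstract}
We consider the linear eigenvalue statistics $\CN_n(\phi)=\sum_i\phi(\lambda_i)$ of an $n\times n$ real symmetric periodic band matrix with Gaussian entries and bandwidth $b_n=n^{\theta+o(1)}$, where $1/2<\theta<1$. We prove that the regularity needed in the bulk for the central limit theorem depends on the bandwidth, and that the critical Sobolev exponent is $\theta/2$. If $\phi\in H^s$ with $s>\theta/2$, and $\phi$ agrees with an $H^3$ function outside a compact subset of the bulk, then $\sqrt{b_n/n}\,[\CN_n(\phi)-\E\CN_n(\phi)]$ has a Gaussian limit. For every $s<\theta/2$ there is a $\phi\in H^s$, supported in the bulk, for which this sequence is not tight. The main estimate bounds the contribution of the frequency $t$ to the variance by $t^\varepsilon\min\{n,\,t+n\sqrt t/b_n\}$. Up to the factor $t^\varepsilon$, this is the predicted size of the spectral form factor at all times, including the Heisenberg time and beyond.
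\end{abstract}

\noindent\textbf{Keywords:} Band random matrix, Central limit theorem, linear eigenvalue statistics, Sobolev regularity, spectral form factor.

\section{Introduction:}

Random band matrices interpolate between Wigner matrices and one dimensional random Schr\"odinger operators. Casati, Molinari and Izrailev \cite{CMI} and Fyodorov and Mirlin \cite{FM} predicted that their local spectral properties change when the bandwidth $b_n$ crosses $\sqrt n$. Delocalization and bulk universality for $b_n\geq n^{1/2+\varepsilon}$ were proved by Yau and Yin \cite{YY} and by Erd\H{o}s and Riabov \cite{ER}. Below the threshold, for block band models, localization was proved by Drogin \cite{Dr} and Poisson statistics by Fan and Zou \cite{FZ}.

Smooth linear statistics behave in the same way on both sides of this transition. Li and Soshnikov \cite{LS} proved the Central Limit Theorem (CLT) for $\sqrt n\ll b_n\ll n$ and continuously differentiable test functions. Jana, Saha and Soshnikov \cite{JSS} gave another proof in this range for test functions in the Sobolev space $H^s$, $s>5/2$. M. Shcherbina \cite{Sh15} treated all $1\ll b_n\ll n$ and $s>2$. The limiting variance does not depend on the growth of $b_n$, and in the bulk it is finite already for $\phi\in H^{1/4}$.

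It is natural to ask how much regularity is really needed. For Wigner matrices the limiting variance is essentially the squared $H^{1/2}$ norm. After the works of M. Shcherbina \cite{Sh11} and of Sosoe and Wong \cite{SW}, Landon and Sosoe \cite{LaS} reached $H^{1/2+\varepsilon}$ in the bulk for smooth entry distributions. One might therefore expect the exponent $1/4$ for band matrices.

In this article we show that, for Gaussian entries and $b_n=n^{\theta+o(1)}$ with $1/2<\theta<1$, the critical exponent in the bulk is $\theta/2$. The reason is the following. A test function oscillating with frequency $t$ is expected to have variance of order
\begin{equation}\label{K}
\CK_n(t)=\min\Big\{n,\ t+\f{n}{b_n}\sqrt t\Big\}.
\end{equation}
The term $n\sqrt t/b_n$ is the diffusive law of Altshuler and Shklovskii \cite{AS}, and only this term survives in the limiting variance. After the Thouless time $n^2/b_n^2$ it is overtaken by the Wigner--Dyson term $t$, which saturates at the Heisenberg time $n$. The inequality $(b_n/n)\CK_n(t)\leq Ct^{2s}$ is hardest to satisfy at $t=n$, where it requires $2s\geq\theta$. So the regularity problem for one fixed test function is decided at the scale of a single eigenvalue spacing.

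Most of the paper is devoted to proving that \eqref{K} is an upper bound, up to $t^\varepsilon$, for all $t$. Erd\H{o}s and Knowles \cite{EK} proved the Altshuler--Shklovskii formulas on scales corresponding to $t\ll b_n^{1/3}$. For asymptotics of the form factor of Wigner matrices well before the Heisenberg time, see \cite{CES}. Our input is the local laws of \cite{ER}. They give the size of the fluctuations near one energy. What we add is the decorrelation of different energies, down to and below the eigenvalue spacing.

We now define the model. Let $d_n(x,y)=\min\{|x-y|,n-|x-y|\}$ and $W=2b_n+1$. The matrix $M=(M_{xy})_{n\times n}$ is given by
\begin{equation}\label{model}
M_{xy}=M_{yx}=\sqrt{S_{xy}}\,w_{xy},\qquad S_{xy}=\f1W\one\{d_n(x,y)\leq b_n\},
\end{equation}
where $w_{xy}$, $x\leq y$, are independent standard real Gaussian variables. This is the matrix of \cite{JSS}, with Gaussian entries, multiplied by $\sqrt{b_n/W}$. Its limiting spectral density is $\rho(\lambda)=\f1{2\pi}\sqrt{(4-\lambda^2)_+}$. Let $\lambda_1\leq\dots\leq\lambda_n$ be the eigenvalues and $u_1,\dots,u_n$ real orthonormal eigenvectors. We put
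\[
\CN_n(\phi)=\sum_{i=1}^n\phi(\lambda_i),\qquad \CM_n(\phi)=\sqrt{\f{b_n}n}\,\CN_n(\phi),\qquad
\|\phi\|_{H^s}^2=\int_\R(1+|t|)^{2s}|\hat\phi(t)|^2\,dt,
\]
and $X^\circ=X-\E X$. The eigenvalues have densities, so $\CN_n(\phi)$ is defined for $\phi\in L^2$. In this normalization, and in terms of the expansion $\phi(2\cos\vartheta)=\f{a_0}2+\sum_{k\geq1}a_k\cos k\vartheta$, the limiting variance in the CLT for smooth functions is
\begin{equation}\label{V}
V(\phi)=\f{a_1^2}8+\f12\sum_{k\geq2}k\,p_k\,a_k^2,\qquad p_k=\f1{2\pi}\int_\R\Big(\f{\sin x}x\Big)^kdx\asymp k^{-1/2}.
\end{equation}

\section{Main Results:}

\begin{thm}\label{thm1}
Let $M$ be the Gaussian band matrix \eqref{model}, and let $b_n=n^{\theta+o(1)}$ with $1/2<\theta<1$.
\begin{enumerate}[(i)]
\item Let $s>\theta/2$ and let $\phi=\phi_0+\phi_1$, where $\phi_0,\phi_1$ are real, $\phi_0\in H^s$ has compact support in $(-2,2)$, and $\phi_1\in H^3$. Then $V(\phi)<\infty$, and $\CM_n^\circ(\phi)$ converges in distribution to $N(0,V(\phi))$.
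\item Let $0<s<\theta/2$. There is a real $\phi\in H^s$ with compact support in $(-2,2)$, which is also H\"older continuous of order $s$, such that $\CM_n(\phi)-c_n$ is not tight for any constants $c_n$.
\end{enumerate}
\end{thm}

Part (i) allows jumps, logarithmic singularities and singularities $|\lambda-E|^{-\alpha}$ with $\alpha<(1-\theta)/2$ in the bulk. Part (ii) with $1/4<s<\theta/2$ shows that finiteness of $V(\phi)$ does not imply the CLT. Part (i) is a consequence of the following bound, in which $\phi$ may depend on $n$.

\begin{thm}\label{thm2}
Let $\kappa,\varepsilon>0$, and let $M$ be the Gaussian band matrix \eqref{model} with $n^{1/2+\kappa}\leq b_n\leq n^{1-\kappa}$. There is $C=C(\kappa,\varepsilon)$ such that every $\phi\in L^2$ supported in $[-2+\kappa,2-\kappa]$ satisfies
\[
\Var\CN_n(\phi)\leq C\int_\R(1+|t|)^\varepsilon\,\CK_n(1+|t|)\,|\hat\phi(t)|^2\,dt .
\]
In particular, for $\chi\in C_c^\infty(-2+\kappa,2-\kappa)$ and all $t\geq1$, the connected spectral form factor satisfies
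\[
\Var\Big(\sum_j\chi(\lambda_j)e^{it\lambda_j}\Big)\leq C(\kappa,\varepsilon,\chi)\,t^\varepsilon\,\CK_n(t).
\]
\end{thm}

We do not treat the endpoint $s=\theta/2$, roughness at the spectral edges, non-Gaussian entries, or $\theta\leq1/2$. For $\theta\leq1/2$, formula \eqref{K} suggests the exponent $1/4$.

\section{Proof of Theorems \ref{thm1} and \ref{thm2}:}

We write $b=b_n$ and
\[
L=\f nb,\qquad g=\f{b^2}n,\qquad \eta_T=\f{b^2}{n^2},\qquad \ell(\eta)=\min\Big\{n,\f b{\sqrt\eta}\Big\}.
\]
Thus $\eta_T$ is the Thouless energy, and an interval of this length contains about $g$ eigenvalues. We fix $\delta=\min\{\kappa,\varepsilon\}/100$. The energies $E,E',E_0$ belong to $\CB=[-2+\kappa/2,2-\kappa/2]$, and an eigenvalue is called a \emph{bulk} eigenvalue if $|\lambda_j|\leq2-\kappa/4$.

An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\leq n^\nu Y$ w.o.p.\ for every $\nu>0$, uniformly in all indices and spectral parameters. A quantity is \emph{negligible} if it is $O_\prec(n^{-D})$ for every $D$. Such bounds pass to expectations when the moments are polynomially bounded. For complex variables, $\Cov(X,Y)=\E X^\circ\overline{Y^\circ}$.

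As in \cite{Sh11,JSS}, we reduce the variance bound to the resolvent $G(z)=(M-z)^{-1}$. As in \cite{SW,LaS}, we do so one dyadic frequency at a time. For a large fixed integer $p$ define
\[
\gamma(E)=\eta^p\Tr G(E+i\eta)^p .
\]
The proof rests on four propositions, which are proved in the next section. All of them assume the hypotheses of Theorem \ref{thm2}, and $n$ is taken large.

\begin{prop}\label{p1}
Let $n^{-1/20}\leq\eta\leq1/2$ and $\omega=|E-E'|+\eta$. Then
\[
|\Cov(\gamma(E),\gamma(E'))|\leq C\eta^2(L\omega^{-3/2}+\omega^{-2}).
\]
\end{prop}

\begin{prop}\label{p2}
Let $n^{-1+\delta}\leq\eta\leq n^{-1/20}$. Then $\Var\gamma(E)\prec n/\ell(\eta)$. Given $D$, for all sufficiently large $p$ we have $|\Cov(\gamma(E),\gamma(E'))|\leq n^{-D}$ whenever $|E-E'|\geq n^\delta\eta$.
\end{prop}

\begin{prop}\label{p3}
Given $D$, for all sufficiently large $p$ we have $|\Cov(\gamma(E),\gamma(E'))|\leq n^{-D}$ in each of the following cases:
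\begin{enumerate}[(i)]
\item $n^{-1/\delta}\leq\eta\leq n^{-1-2\delta}$ and $|E-E'|\geq n^{-1+24\delta}$;
\item $n^{-1-2\delta}\leq\eta\leq n^{-1+\delta}$ and $|E-E'|\geq n^{24\delta}\eta_T$.
\end{enumerate}
\end{prop}

\begin{prop}\label{p4}
Let $K$ be the power of two in $[gn^{-\delta},2gn^{-\delta})$, and let $\psi(\lambda)=n\int_{E_0}^\lambda\rho$. If $h\in H^2$ is supported in $[-K/4,K/4]$, then
\[
\E\Big|\sum_jh(\psi(\lambda_j))-\int h\Big|^2\prec\|h\|_{H^2}^2 .
\]
\end{prop}

We also need two elementary bounds. The Poincar\'e inequality gives
\begin{equation}\label{poincare}
\Var\CN_n(\phi)\leq\f2W\,\E\sum_j|\phi'(\lambda_j)|^2\leq L\|\phi'\|_\infty^2 .
\end{equation}
Next, $\zeta=\Tr M/n$ is Gaussian with standard deviation $(nW)^{-1/2}\geq1/n$, and it is independent of $M-\zeta$. We average over $\zeta$ and use the count \eqref{count} below. This gives $\E\CN_n(\phi)=\int\phi\,\bar\rho_n$, where
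\begin{equation}\label{wegner}
\bar\rho_n\leq n^2\ \text{ on }\R,\qquad \bar\rho_n\prec n\ \text{ on }[-2+\kappa/4,2-\kappa/4].
\end{equation}

\subsection{Proof of Theorem \ref{thm2}:}

We may take $\phi$ real. By \eqref{wegner}, $\E|\CN_n(\phi)|^2\leq n^3\|\phi\|_{L^2}^2$, so we may also take $n$ large. Let $\phi=\sum_{t=1,2,4,\dots}\phi^{(t)}$ be a smooth Littlewood--Paley decomposition, where $\phi^{(t)}$ has frequencies $t/2\leq|k|\leq2t$ for $t\geq2$. By the Cauchy--Schwarz inequality it suffices to prove
\begin{equation}\label{dyadic}
\Var\CN_n(\phi^{(t)})\leq Ct^{40\delta}\CK_n(t)\|\phi^{(t)}\|_{L^2}^2+CLt^{-2}\|\phi\|_{L^2}^2 .
\end{equation}
For $t=1$ this follows from \eqref{poincare}, and for $t\geq n^{1/\delta}$ from $n^3\leq t^{3\delta}$. For the other values put $\eta=1/t$ and define a real function $a$ by
\[
\hat a(k)=\f{(p-1)!}\pi(-i\eta k)^{1-p}e^{\eta|k|}\,\widehat{\phi^{(t)}}(k).
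\]
Since $\Im(\lambda-E-i\eta)^{-p}$ is a multiple of a derivative of the Poisson kernel,
\[
\CN_n(\phi^{(t)})=\f1\eta\Im\int_\R a(E)\gamma(E)\,dE,\qquad \|a\|_{L^2}\leq C\|\phi^{(t)}\|_{L^2}.
\]
The function $a$ is the convolution of $\phi$ with a Schwartz kernel of scale $\eta$, so $\int_{\R\setminus\CB}|a|\leq Ct^{-10}\|\phi\|_{L^2}$. By \eqref{poincare}, the integral over $\R\setminus\CB$ is covered by the last term of \eqref{dyadic}. It remains to bound the variance of $Z=\eta^{-1}\int_\CB a\gamma$. By the Schur test,
\begin{equation}\label{schur}
\Var Z\leq\|a\|_{L^2}^2\;\eta^{-2}\sup_E\int_\CB|\Cov(\gamma(E),\gamma(E'))|\,dE'.
\end{equation}
We choose $p$ large enough for Propositions \ref{p2} and \ref{p3} with $D=3/\delta$, and distinguish four ranges.

\medskip\noindent\textbf{The range $t\leq n^{1/20}$:} By Proposition \ref{p1}, the factor multiplying $\|a\|_{L^2}^2$ in \eqref{schur} is at most $C(L\sqrt t+t)$.

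\medskip\noindent\textbf{The range $n^{1/20}\leq t\leq n^{1-\delta}$:} By Proposition \ref{p2}, this factor is $O_\prec(n^{1+\delta}/(\ell\eta))$, hence at most $n^{2\delta}\CK_n(t)\leq t^{40\delta}\CK_n(t)$.

\medskip\noindent\textbf{The range $n^{1+2\delta}\leq t\leq n^{1/\delta}$:} By Proposition \ref{p3}(i), only $|E-E'|\leq\Delta:=n^{-1+24\delta}$ matters. We have $|\gamma(E)|\leq\eta\Im\Tr G(E+i\eta)$. Therefore \eqref{wegner} and the local law \eqref{law1} give
\[
\E|\gamma(E)|\prec n\eta,\qquad \int_{|E'-E|\leq\Delta}|\gamma(E')|\,dE'\leq C\eta\Delta\,\Im\Tr G(E+i\Delta)\prec n\eta\Delta .
\]
The factor in \eqref{schur} is thus $O_\prec(n^{1+24\delta})$.

\medskip\noindent\textbf{The range $n^{1-\delta}\leq t\leq n^{1+2\delta}$:} Cover $\CB$ by disjoint intervals $I$ of length $K/(2n)$ with centres in $\CB$, up to a shorter last one, and write $Z=\sum_I\CN_n(\varphi_I)$ with
\[
\varphi_I(\lambda)=\eta^{p-1}\int_{I\cap\CB}\f{a(E)\,dE}{(\lambda-E-i\eta)^p},\qquad \|\partial^k\varphi_I\|_{L^2}\leq C\eta^{-k}\|a\|_{L^2(I)} .
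\]
For large $p$ we have $|\varphi_I|\leq n^{-2}\|a\|_{L^2(I)}$ at distance more than $K/(8n)$ from $I$. So we may cut $\varphi_I$ off smoothly to the $K/(4n)$-neighbourhood of $I$. Proposition \ref{p4}, with $E_0$ the centre of $I$, then gives $\Var\CN_n(\varphi_I)\prec n^{1+8\delta}\|a\|_{L^2(I)}^2$. By Proposition \ref{p3}(ii), each $I$ is correlated with only $O(n^{25\delta})$ intervals, up to a total error $O(\|a\|_{L^2}^2)$. Hence $\Var Z\prec n^{1+33\delta}\|a\|_{L^2}^2$. Since $\CK_n(t)\geq n^{1-\delta}$, this proves \eqref{dyadic} and Theorem \ref{thm2}. \qed

\subsection{Proof of Theorem \ref{thm1}:}

\textbf{Proof of (i):} Choose $\theta<\theta'<2s$. Since $\min\{t,n\}\leq t^{\theta'}n^{1-\theta'}$ (we may take $\theta'<1$), we have $(b/n)\CK_n(t)\leq Ct^{\theta'}$ for $t\geq1$. Theorem \ref{thm2} therefore gives $\Var\CM_n(f)\leq C\|f\|_{H^s}^2$ for all $f$ supported in a fixed compact subset of $(-2,2)$. By \eqref{V}, also $V(f)\leq C\|f\|_{H^{1/4}}^2$.

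Let $f_k$ be mollifications of $\phi_0$ which converge to $\phi_0$ in $H^s$. The CLT holds for $f_k+\phi_1\in H^3$ by \cite{JSS,Sh15}; the factor $\sqrt{2b/W}\to1$ in our normalization is harmless by \eqref{poincare}. Moreover
\[
\big|\E e^{ix\CM_n^\circ(\phi)}-\E e^{ix\CM_n^\circ(f_k+\phi_1)}\big|\leq C|x|\,\|\phi_0-f_k\|_{H^s},\qquad V(f_k+\phi_1)\to V(\phi).
\]
We let $n\to\infty$ and then $k\to\infty$.

\medskip\noindent\textbf{Proof of (ii):} Fix $s<\alpha<\theta/2$ and $\chi\in C_c^\infty(-1,2)$ with $\chi\geq\one_{[0,1]}$. Let
\[
\phi(\lambda)=\sum_{k\geq2}2^{-\alpha k}\sum_{0\leq l<2^k}\zeta_{kl}\,\chi(2^k\lambda-l),
\]
where the $\zeta_{kl}$ are independent standard Gaussian variables. Almost surely $\max_l|\zeta_{kl}|=O(k)$. So $\phi$ is H\"older continuous of every order below $\alpha$, is supported in $[-1/4,5/4]$, and belongs to $H^s$.

Let a prime refer to an independent copy of $M$. Take a small $\nu>0$ and $k$ with $2^k\asymp n^{1+\nu}$, and put $N_l=\sum_j\chi(2^k\lambda_j-l)$. Given the two matrices, $\CN_n(\phi)-\CN_n'(\phi)$ is Gaussian with variance at least
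\[
2^{-2\alpha k}\sum_l(N_l-N_l')^2\geq2^{-2\alpha k}\Big(\#\{j:\lambda_j\in[0,1]\}-2\sum_lN_lN_l'\Big).
\]
By \eqref{wegner}, $\E\sum_lN_lN_l'\prec n^{1-\nu}$. By the semicircle law, the conditional variance is therefore at least $cn^{1-2\alpha(1+\nu)}$ with probability tending to one. For small $\nu$ this exceeds $n^{3\nu}L$. Hence $\PP(|\CM_n(\phi)-\CM_n'(\phi)|\leq n^\nu)\to0$. Along a subsequence, the same holds conditionally on $\phi$ for almost every $\phi$. For such a $\phi$ no recentring of $\CM_n(\phi)$ is tight. \qed

\section{Proof of the Propositions:}

\subsection{The local laws:}

Let $m=m(z)$ be the Stieltjes transform of $\rho$, so that $m^2+zm+1=0$. Put $\Go=G-m$ and $\Psi=(\ell(\eta)\eta)^{-1/2}$. Let $S^y$ be the diagonal matrix with entries $S_{xy}$, $1\leq x\leq n$. We identify diagonal matrices with vectors when $S$ acts on them. The next lemma collects special cases of \cite[Theorems 3.3 and 3.4, Proposition 2.8]{ER}.

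\begin{lem}[Erd\H{o}s and Riabov]\label{lER}
Fix $\nu,D>0$ and an integer $k\geq1$. Let $|\Re z|,|\Re w|\leq2-\kappa/8$ and $|\Im z|\asymp|\Im w|\asymp\eta\in[n^{-1+\nu},1]$. Let $A$ be a deterministic diagonal matrix with $|A|\leq S^y$ for some $y$, and put $\xi=m(z)m(w)$. Then
\begin{gather}
\Go_{xx'}\prec\Psi\big(1+d_n(x,x')/\ell\big)^{-D},\qquad \Tr A\Go\prec\Psi^2,\label{law1}\\
(G(z)AG(w))_{xx'}=\delta_{xx'}\big[\xi(1-\xi S)^{-1}A\big]_x+O_\prec(\Psi^3),\qquad \Tr(S^y\Im G)^k\prec\Psi^{2k-2}.\label{law2}
\end{gather}
For eigenvectors with bulk eigenvalues,
\begin{equation}\label{que}
\langle u_i,Au_j\rangle-\delta_{ij}\f{\Tr A}n\prec\f1{n\sqrt g}.
\end{equation}
\end{lem}

Here \eqref{que} is the spectral form of the law for two resolvents and two traceless observables. We record some consequences. For $\eta\geq n^{-1+\nu}$, and for bulk eigenvectors, w.o.p.
\begin{equation}\label{count}
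\#\{j:|\lambda_j-\Re z|\leq\eta\}\leq Cn\eta,\qquad \|u_j\|_\infty^2\prec\f1n,\qquad \big\|\sqrt{S^y}\,\Im G\sqrt{S^y}\big\|\prec\Psi^2 .
\end{equation}
The last bound follows from \eqref{law2} with large $k$.

The eigenvalues of $S$ are $\hat S(q)=\sin(Wq/2)/(W\sin(q/2))$, where $q\in\f{2\pi}n\Z\cap(-\pi,\pi]$. They satisfy
\begin{equation}\label{symbol}
|\hat S(q)|\leq\f C{1+b|q|},\qquad |1-\xi\hat S(q)|\geq c\big(|1-\xi|+\min\{1,b^2q^2\}\big).
\end{equation}
Also $|1-\xi|\asymp1$ if $z,w$ lie in the same half plane, and $|1-\xi|\asymp|z-w|$ otherwise. Write $(1-\xi S)^{-1}=1+\xi S+\xi^2S^2(1-\xi S)^{-1}$. By \eqref{symbol}, the main term in \eqref{law2} is at most $C/(n|1-\xi|)+C/(b|1-\xi|^{1/2})$. Consequently, if $\eta\leq\Delta\leq1$, and either $z,w$ lie in the same half plane or $|z-w|\geq c\Delta$, then
\begin{equation}\label{gain}
(G(z)AG(w))_{xx'}\prec\varrho\,\Psi^2,\qquad \varrho:=\Psi+\sqrt{\eta/\Delta}.
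\end{equation}

Let $\partial_{xy}=\partial/\partial M_{xy}$ for $x\leq y$, and let
\[
\CL=\sum_{x\leq y}\big(S_{xy}\partial_{xy}^2-M_{xy}\partial_{xy}\big)
\]
be the generator of the stationary Ornstein--Uhlenbeck process $M_r$ with marginal law \eqref{model}. Put $\tilde S_{xy}=S_{xy}/(1+\delta_{xy})$. For a symmetric matrix $B$ let $\CS[B]_{xy}=\delta_{xy}\sum_a\tilde S_{xa}B_{aa}+\tilde S_{xy}B_{xy}$. Then $\CS[I]=I$, and $\|\CS[\Go]\|\leq2\max|\Go_{xy}|\prec\Psi$. With $\CD_z=(z+2m)\partial_z$ we have $\CD_zm=-m$, and differentiation gives
\begin{equation}\label{gen}
(\CL-\CD_z)G=G+2G\CS[\Go]G,\qquad(\CL-\CD_z)\Go=\Go+2G\CS[\Go]G .
\end{equation}
The flow of $\CD_z$ is $z_r=z\cosh r+(z+2m(z))\sinh r$. In the bulk, $|\Im z_r|\asymp|\Im z|+r$ for small $r$. These are the usual characteristics of the semicircle flow; see \cite{vSW,YY,ER}.

\subsection{Proof of Proposition \ref{p1}:}

Let $z$ and $w$ be within $\eta/2$ of $E+i\eta$ and $E'-i\eta$. Put $Y=(\Tr G(w))^\circ$ and $Q=\Tr\Go(z)\CS[\Go(z)]$. Gaussian integration by parts in $n+z\Tr G=\Tr MG$ gives
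\[
(z+2m)\,\E[Y\Tr G(z)]=-\E[YQ]-2\,\partial_w\E\sum_{x,y}\tilde S_{xy}G_{xy}(z)G_{xy}(w).
\]
The gradient of $Q$ is $-2G\CS[\Go]G$. So the Poincar\'e inequality gives $\Var Y\leq CL\eta^{-4}$ and $\Var Q\prec L\Psi^2\eta^{-4}$. By \eqref{law2} and Cauchy's estimate,
\[
(z+2m)\,\E[Y\Tr G(z)]=-2m(z)m'(w)\sum_q\f{\hat S(q)-1/(2W)}{(1-\xi\hat S(q))^2}+O_\prec\big(L\Psi\eta^{-4}+n\Psi^3\eta^{-1}\big).
\]
Since $\Psi^2\leq1/(b\eta)$, the error is $O_\prec(Lb^{-1/2}\eta^{-9/2})=O_\prec(Ln^{-1/40})$, hence $O(L)$. In the sum we use $\sum_q\hat S(q)=n/W$ and $|(1-\xi\hat S)^{-2}-1|\leq C|\hat S||1-\xi\hat S|^{-2}$. By \eqref{symbol}, the sum is $O(L\omega^{-3/2}+\omega^{-2})$. Finally $|z+2m|\geq c$, and Cauchy's estimates in $z$ and $w$ give the proposition. \qed

\subsection{Proof of Proposition \ref{p2}:}

Write $\Tr\Go=\sum_yT_y$, where $T_y=\Tr S^y\Go\prec\Psi^2$. By \eqref{law1}, $\partial_{xx'}T_y$ is negligible unless $d_n(x,y)\leq n^\nu\ell$. The Gaussian covariance inequality
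\[
|\Cov(T_y,T_{y'})|\leq\sum_{x\leq x'}S_{xx'}\big(\E|\partial_{xx'}T_y|^2\;\E|\partial_{xx'}T_{y'}|^2\big)^{1/2}
\]
shows that only pairs with $d_n(y,y')\leq2n^\nu\ell$ contribute. Hence $\Var\Tr G\prec n\ell\Psi^4=n/(\ell\eta^2)$, and Cauchy's formula gives $\Var\gamma(E)\prec n/\ell$.

For the covariance we iterate the identity $\E\CL=0$. Let $\Im z>0>\Im w$, and put
\[
\CD=\CD_z+\CD_w,\qquad \Phi=\Tr\Go(z)\Tr\Go(w),\qquad H(z,w)=\E\Phi .
\]
Since $\CL$ and $\CD$ commute, $(-\CD)^kH=\E(\CL-\CD)^k\Phi$. The following lemma is proved in the appendix.

\begin{lem}\label{lgraph}
Under the conditions of \eqref{gain}, $(\CL-\CD)^k\Phi\prec n^2(1+\sqrt\varrho/\eta)^k$ for every fixed $k$. The same bound holds with $\Tr\Go(z)$ in place of $\Phi$.
\end{lem}

Put $r_0=n^{\delta/2}\eta$. Taylor's formula along the characteristics reads
\[
H(z,w)=\sum_{j<k}\f{(-r_0)^j}{j!}(\CD^jH)(z_{r_0},w_{r_0})+\f{(-1)^k}{(k-1)!}\int_0^{r_0}r^{k-1}(\CD^kH)(z_r,w_r)\,dr .
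\]
Let $z,w$ be within $\eta/2$ of $E+i\eta$ and $E'-i\eta$. We apply the lemma at $(z_r,w_r)$ with $\Delta=n^\delta\eta$. There the imaginary parts are of order $\eta+r$, and $\varrho\leq Cn^{-\delta/4}$. So the integral is $O_\prec(n^{2-k\delta/8})$, which is below $n^{-D-1}$ for large $k$.

The maps $z\mapsto z_{r_0}$ and $w\mapsto w_{r_0}$ continue holomorphically across $(-2,2)$. On the discs of radius $cr_0$ about $E$ and $E'$ their values stay at distance at least $cr_0$ from the real line. So the finite sum is holomorphic on this polydisc, and by Cauchy's estimates it is $O(n^4)$ there. It follows that
\[
\eta^{2p}\big|\partial_z^{p-1}\partial_w^{p-1}H(E+i\eta,E'-i\eta)\big|\leq Cn^4(\eta/r_0)^{2p-2}+Cn^{-D-1}.
\]
The same argument shows that $\eta^p\partial_z^{p-1}\E\Tr\Go(z)$ is smaller than any given power of $n^{-1}$ when $p$ is large. Together these bounds prove the proposition. \qed

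\subsection{Proof of Proposition \ref{p3}:}

At and below the eigenvalue spacing, the expansion above has no small parameter. Instead we find inside $M$ a single Gaussian variable which pushes the eigenvalues near $E$ to the right and those near $E'$ to the left. We then shift its contour of integration.

Put $\omega=n^{-1+12\delta}$ in case (i), and $\omega=n^{12\delta}\eta_T$ in case (ii). Let
\[
\Lambda=n/\ell(\omega),\qquad s=n^{-3\delta}\omega,\qquad\eta_0=n^{-1+2\delta}.
\]
Thus $\Lambda=1$ in case (i) and $\Lambda=n^{6\delta}$ in case (ii). In both cases
\begin{equation}\label{scales}
|E-E'|\geq n^{12\delta}\omega,\qquad\ell(\omega)\omega\geq n^{12\delta},\qquad\min\big\{\eta_0,\ n^{-1}\sqrt{\Lambda s/\omega}\big\}\geq n^{\delta/2}\eta .
\end{equation}
We realize $M$ as $M_s$, and write $G_0$ for the resolvent of $M_0$. The next lemma is proved in the appendix.

\begin{lem}\label{lequi}
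Let $B\geq0$ be a real symmetric matrix which is a function of $M_0$. Every unit eigenvector $u$ of $M_s$ with eigenvalue in $[E-s,E+s]$ satisfies
\[
\langle u,Bu\rangle\prec\f1n\Tr B\,\Im G_0(E+is)+\f{\|B\|}g .
\]
\end{lem}

\noindent\textbf{The direction:} Let $J_a$ be the coordinate projection on the arc $[a,a+b)$, and let $T_{xy}=b^{-2}(b-d_n(x,y))_+\leq3S_{xy}$. The eigenvalues $\hat T(q)$ of $T$ are nonnegative, and they are at least $1/2$ for $|q|\leq c/b$. Put $F=\omega\Im G_0(E+i\omega)$, so that $0\leq F\leq1$, and let $e_q$ be the diagonal matrix with entries $e^{iqx}$. Define the band matrix
\[
U_E=(nT_{xy}F_{xy})_{x,y}=\f n{b^2}\sum_aJ_aFJ_a=\sum_q\hat T(q)\,e_qFe_q^*\geq0 .
\]
Define $U_{E'}$ in the same way, and put $U=U_E-U_{E'}$. By \eqref{count}, $\|J_aFJ_a\|\prec b/\ell(\omega)$. Together with $\sum_aJ_a=b$ and \eqref{law1}, this gives
\begin{equation}\label{Unorm}
\|U_E\|+\|U_{E'}\|\prec\Lambda,\qquad\|U\|_*^2:=\sum_{x\leq y,\ S_{xy}>0}\f{U_{xy}^2}{S_{xy}}\prec n^2\omega\Lambda .
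\end{equation}

Let $P$ and $P'$ be the spectral projections of $M_s$ on the intervals of radius $\eta_0$ about $E$ and $E'$. Their ranks are $O_\prec(n^{2\delta})$. We have $\Im G_0(E+is)\leq(\omega/s)\Im G_0(E+i\omega)$. So \eqref{gain} and \eqref{scales} give
\[
\f1n\Tr U_{E'}\Im G_0(E+is)\leq\f{\omega^2}s\sum_{x,y}T_{xy}\,\Im G_0(E'+i\omega)_{xy}\,\Im G_0(E+i\omega)_{xy}\prec n^{-3\delta}\Lambda .
\]
Also $(1-F)\Im G_0(E+is)\leq(s/\omega)\Im G_0(E+i\omega)$. Lemma \ref{lequi}, summed over the eigenvectors in the range of $P$, now yields
\[
\|PU_{E'}P\|\prec n^{-\delta}\Lambda,\qquad\|P(1-F)P\|\prec n^{-\delta}.
\]

Fix $\nu=\delta/100$. We claim that w.o.p.\ $\|e_qFe_q^*-F\|\leq1/4$ for $|q|\leq n^{-\nu}/\ell(\omega)$. If there is such a $q\neq0$, cut the circle into arcs of length of order $n^{\nu/2}\ell(\omega)$. By \eqref{law1}, $F$ is cyclic block tridiagonal up to a negligible error, and its blocks have norm at most one. On two adjacent arcs $e_q$ is within $Cn^{-\nu/2}$ of a constant, and the claim follows. There are at least $cn^{-\nu}\Lambda$ such values of $q$, and each contributes at least $P/4$ to $PU_EP$. The same holds at $E'$. Therefore, with $v_0=n^{-2\nu}\Lambda$ and $v_1=n^\nu\Lambda$, w.o.p.
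\begin{equation}\label{mourre}
PUP\geq v_0P,\qquad P'UP'\leq-v_0P',\qquad\|U\|\leq v_1 .
\end{equation}

\noindent\textbf{The resolvent bound:} This step follows Mourre's argument \cite{Mo}. Let $z=E+i\eta$ and $w=E'-i\eta$. We claim that \eqref{mourre} implies, for $0\leq\mu\leq\eta_0v_0/(4v_1^2)$,
\begin{equation}\label{res}
\|(M_s-i\mu U-z)^{-1}\|+\|(M_s-i\mu U-w)^{-1}\|\leq\f C{\eta+\mu v_0}.
\end{equation}
Suppose that $(M_s-i\mu U-z)f=f'$. Applying $1-P$, and taking the imaginary part of the inner product with $Pf$, we get
\[
\eta_0\|(1-P)f\|\leq\|f'\|+\mu v_1\|f\|,\qquad(\eta+\mu v_0)\|Pf\|\leq\|f'\|+\mu v_1\|(1-P)f\| .
\]
Hence $\|f\|\leq\f12\|f\|+C\|f'\|/(\eta+\mu v_0)$. For $w$ both signs are reversed, and the proof is the same.

\medskip\noindent\textbf{The contour shift:} Given $M_0$, the matrix $M_s-e^{-s}M_0$ is a copy of $\sqrt{1-e^{-2s}}\,M$. Splitting off its component along $U$, we write
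\[
M_s=M'+\zeta\sigma U,\qquad\sigma=\sqrt{1-e^{-2s}}\big/\|U\|_* ,
\]
where $\zeta$ is a standard Gaussian variable independent of $(M',M_0)$. Note that $\sigma\|U\|\leq2$. Put $\mu_0=\min\{\sigma,\eta_0v_0/(4v_1^2)\}$. By \eqref{scales} and \eqref{Unorm}, $\mu_0v_0\geq n^{\delta/4}\eta$ w.o.p.

Let $R=\sqrt{2(D+4)\log n}$. The Gaussian density is at least $cn^{-D-4}$ on $[-R,R]$. So, for any fixed $D'$, w.o.p.\ in $(M',M_0)$ the set of $\zeta\in[-R,R]$ for which \eqref{mourre} fails has Lebesgue measure at most $n^{-D'}$. Since $\eta\geq n^{-1/\delta}$, the resolvent identity extends \eqref{res}, with $2C$ in place of $C$, to every $\zeta\in[-R,R]$.

The quantity $\gamma(E)\overline{\gamma(E')}=\eta^{2p}\Tr G(z)^p\Tr G(w)^p$ is a rational function of $\zeta$, bounded by $n^2$ on the real line. By \eqref{res}, it is holomorphic and $O(n^2)$ in the rectangle $|\Re\zeta|\leq R$, $-\mu_0/\sigma\leq\Im\zeta\leq0$, whose height is at most one. On the lower side it is $O(n^{2-p\delta/2})$. We move the Gaussian integral over $[-R,R]$ to that side. The vertical sides and the real tails contribute $O(n^{-D-2})$. Hence $\E\gamma(E)\overline{\gamma(E')}=O(n^{-D-2})$ for large $p$. Omitting the second factor gives the same bound for $\E\gamma(E)$. \qed

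\subsection{Proof of Proposition \ref{p4}:}

Rigidity alone is not enough here. It allows the points $\psi(\lambda_j)$ to form a lattice in resonance with $h$. We exclude this by coupling them to the circular orthogonal ensemble (COE). Coupling eigenvalue flows through their noise is an idea of \cite{BEYY}, and the discrete parabolic equation which results was studied in \cite{EY}.

Run $M_r$ in the time $\tau=2nr\in[0,K]$. Relabel the eigenvalues so that at time $0$ the first one above $E_0$ has label $0$. Put
\[
\Gamma_{jk}=n\sum_{x,y}\tilde S_{xy}u_j(x)u_k(x)u_j(y)u_k(y),\qquad c_{jk}=\f n2\sum_{x,y}\tilde S_{xy}\big(u_j(x)u_k(y)+u_k(x)u_j(y)\big)^2 .
\]
The matrix $\Gamma$ is positive semidefinite, and $c_{jk}\geq0$. By second order perturbation theory, simple eigenvalues satisfy
\begin{equation}\label{sde}
d(n\lambda_j)=\sqrt2\,d\beta_j+F_j\,d\tau,\qquad d\langle\beta_j,\beta_k\rangle=\Gamma_{jk}\,d\tau,\qquad F_j=\f1n\sum_{k\neq j}\f{c_{jk}}{\lambda_j-\lambda_k}-\f{\lambda_j}2 ,
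\end{equation}
where the $\beta_j$ are martingales. Let $X_j=\psi(\lambda_j)$, $\rho_j=\rho(\psi^{-1}(j))$ and $R_j(X)=1+(X_{j+1}-X_j)^{-1}+(X_j-X_{j-1})^{-1}$. The next two lemmas are proved in the appendix.

\begin{lem}\label{lflow}
\begin{enumerate}[(i)]
\item W.o.p.\ the bulk eigenvalues are simple for all $\tau\leq K$. Simultaneously for these $\tau$, we have $\Gamma_{jk}=\delta_{jk}+O_\prec(1/g)$ and $c_{jk}=1+\delta_{jk}+O_\prec(1/g)$ for bulk eigenvalues.
\item Simultaneously for all $\tau\leq K$, we have $X_j-j\prec1$ for $|j|\leq5K$.
\item Simultaneously for all $\tau\leq K$ and $|j|\leq2K$,
\[
F_j=\rho(\lambda_j)\sum_{0<|k-j|\leq K}\f1{X_j-X_k}+O_\prec\big(R_j(X)/K\big).
\]
\item At a fixed time, $\displaystyle\E\sum_{j:\,|X_j|\leq6K}\f{c_{j,j+1}}{n(\lambda_{j+1}-\lambda_j)}\prec K$.
\end{enumerate}
\end{lem}

Let $N=8K$. For independent Brownian motions $B_j$, $-4K<j\leq4K$, consider increasing sequences with $Y_{j+N}=Y_j+N$ which solve
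\begin{equation}\label{coe}
dY_j=\sqrt2\,\rho_j\,dB_j+\rho_j^2F_j'\,d\tau,\qquad F_j'=\sum_{k=j+1}^{j+N-1}\f\pi N\cot\f{\pi(Y_j-Y_k)}N .
\end{equation}
In the variables $Y_j/\rho_j$ this is the Langevin diffusion of a convex potential with logarithmic singularities on the walls of a polyhedron. It has a unique strong solution, with no reflection term \cite{CL,Le}. The differences $Y_j-Y_0$ form a reversible process, with invariant density proportional to $\prod_{0\leq j<k<N}\sin(\pi(Y_k-Y_j)/N)$. We start from this law and from $Y_0=0$, independently of everything else. Then at each time $Y$ is, up to a rotation, a COE on a circle of length $N$.

\begin{lem}\label{lcoe}
\begin{enumerate}[(i)]
\item Simultaneously for all $\tau\leq K$ and all $j$, we have $Y_j-j\prec1$ and
\[
F_j'=\sum_{0<|k-j|\leq K}\f1{Y_j-Y_k}+O_\prec(1/K).
\]
At a fixed time, $\E\sum_{|j|\leq3K}R_j(Y)\leq CK$.
\item Fix $\tau$ and $f\in H^1$. Simultaneously for all $a\in\R$ and all intervals $I\subset[-K,K]$,
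\[
\sum_{j\in\Z}(f\one_I)(Y_j+a)-\int_If\prec\|f\|_{H^1(I+[-1,1])}.
\]
\end{enumerate}
\end{lem}

\noindent\textbf{The coupling:} Fix a small $\nu>0$, and restrict $\Gamma$ to the labels $-4K<j\leq4K$. Let $\tau_1$ be the first time at which a statement of Lemma \ref{lflow}(i)--(iii) fails, where each $\prec$ is read with the factor $n^\nu$. Before $\tau_1$ we have $\|\Gamma-I\|_{HS}\leq Cn^{\nu-\delta}$. Define $dB=\Gamma^{-1/2}d\beta$ before $\tau_1$, and continue with independent Brownian increments. By L\'evy's theorem $B$ is a standard Brownian motion, and we use it in \eqref{coe}. Let $\tau_*$ be the minimum of $\tau_1$ and the first time at which a pathwise bound of Lemma \ref{lcoe}(i) fails in the same sense. Then $\tau_*\geq K$ w.o.p.

Put $v_j=X_j-Y_j$, $\chi_j=\min\{1,(2-|j|/K)_+\}$ and $A_0=(-K/2,K/2]\cap\Z$, and let
\[
Q=\f12\sum_j\f{\chi_j}{\rho_j^2}v_j^2,\qquad\CE=\sum_{j\neq k\in A_0}\f{(v_j-v_k)^2}{(j-k)^2},\qquad\bar R=\f1K\sum_{|j|\leq3K}\big(R_j(X)+R_j(Y)\big).
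\]
We work before $\tau_*$. Then $|v_j|\leq2n^\nu$ and $\rho(\lambda_j)=\rho_j+O(n^{\nu-1})$. By It\^o's formula,
\[
dX_j=\sqrt2\,\rho(\lambda_j)\,d\beta_j+\big(\rho(\lambda_j)F_j+O(1/n)\big)d\tau .
\]
The quadratic variation densities of the $v_j$ sum to at most $C\|\Gamma^{1/2}-I\|_{HS}^2+CKn^{2\nu-2}\leq1$. Put $a_{jk}=(X_j-X_k)^{-1}(Y_j-Y_k)^{-1}>0$, so that
\[
\f1{X_j-X_k}-\f1{Y_j-Y_k}=-a_{jk}(v_j-v_k).
\]
The drift of $Q$ is therefore
\[
-\sum_{0<k-j\leq K}a_{jk}\Big[\chi_j(v_j-v_k)^2+(\chi_j-\chi_k)v_k(v_j-v_k)\Big]+O(n^{C\nu}\bar R).
\]
By rigidity, $a_{jk}\geq n^{-C\nu}(j-k)^{-2}$. We also have
\[
a_{jk}|v_j-v_k|\leq n^{C\nu}\,\f{R_j(X)+R_j(Y)}{(j-k)^2}.
\]
For $|j-k|\geq4n^\nu$ this follows from rigidity, and otherwise from the identity above. Since $|\chi_j-\chi_k|\leq|j-k|/K$, the drift of $Q$ is at most $-n^{-C\nu}\CE+n^{C\nu}\bar R$.

Now $0\leq Q\leq CKn^{2\nu}$ before $\tau_*$, and $\E[\bar R;\tau<\tau_*]\prec1$ by Lemmas \ref{lflow}(iv) and \ref{lcoe}(i). Integrating over $[0,K]$, we find a deterministic time $\tau<K$ at which
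\begin{equation}\label{energy}
\E[\CE;\ \tau<\tau_*]\leq n^{C\nu}.
\end{equation}

\noindent\textbf{The transfer:} We work at this time. For a dyadic block $A\subset A_0$ let $v_A$ be the mean of $v$ over $A$, and let $A^+$ be the parent block. Telescoping from single labels up to $A_0$,
\[
\sum_{j\in A_0}h(X_j)=\sum_{j\in A_0}h(Y_j+v_{A_0})+\sum_{A\neq A_0}\int_{v_{A^+}}^{v_A}\sum_{j\in A}h'(Y_j+a)\,da .
\]
By rigidity, labels outside $A_0$ would contribute nothing to the first two sums. By Lemma \ref{lcoe}(ii), the first sum on the right is $\int h+O_\prec(\|h\|_{H^1})$. The points $Y_j+a$, $j\in A$, are all the points in some interval $I$, and $|\int_Ih'|\leq2\sup_I|h|$. So the same lemma bounds the inner sum by $O_\prec(\|h\|_{H^2(I_A)})$, where $I_A$ is the $Cn^\nu$-neighbourhood of $A$.

On each of the $O(\log n)$ dyadic levels, the sets $I_A$ overlap at most $Cn^\nu$ times. On each level also $\sum_A|v_A-v_{A^+}|^2\leq2\CE$, by Jensen's inequality. The Cauchy--Schwarz inequality gives, w.o.p.,
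\[
\Big|\sum_jh(X_j)-\int h\Big|^2\leq n^{C\nu}(1+\CE)\|h\|_{H^2}^2 .
\]
On the exceptional event the left side is at most $Cn^2\|h\|_{H^2}^2$. Since $M_r$ is stationary and $\nu$ is arbitrary, \eqref{energy} proves the proposition. \qed

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lgraph}:]
We represent sums of products by graphs. A vertex is a summation index. An \emph{edge} is an entry of $G$ or $\Go$, at $z$ or at $w$. A \emph{rung} is a factor $\tilde S_{xy}$. Thus $\Phi$ consists of two vertices, called roots, each carrying a loop $\Go$.

By \eqref{gen}, the operator $\CL-\CD$ acts on one edge $(a,c)$ either by leaving it unchanged or by replacing it with
\[
2\sum_{x,y}\tilde S_{xy}\big(G_{ax}\Go_{yy}G_{xc}+G_{ax}\Go_{xy}G_{yc}\big).
\]
The mixed second derivatives replace two edges $(a,c)$ and $(a',c')$, with resolvents $G$ and $G'$, by
\[
2\sum_{x,y}\tilde S_{xy}G_{ax}G_{yc}\big(G'_{a'x}G'_{yc'}+G'_{a'y}G'_{xc'}\big).
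\]
Hence $(\CL-\CD)^k\Phi$ is a sum of boundedly many graphs with $l\leq k$ rungs and $2l+2$ edges. In each of them:
\begin{itemize}
\item every vertex meets exactly two ends of edges;
\item every vertex other than a root meets exactly one rung;
\item every loop is a $\Go$;
\item every connected component, counting both edges and rungs, contains a root.
\end{itemize}
It suffices to bound such a graph by $O_\prec(n^2(\sqrt\varrho/\eta)^l)$.

Put $\ell'=n^\nu\ell$. The \emph{majorant} of a graph is obtained by replacing each rung with $S_{xy}$, each loop with $\Psi$, and each other edge with $\delta_{ac}+\Psi\one\{d_n(a,c)\leq3\ell'\}$. By \eqref{law1} these dominate the original factors, up to negligible errors.

Each vertex has at most three neighbours. So we can select at least $l/2$ vertices, none of them a root, no two of which are joined by an edge or a rung. We sum over the selected vertices first. Let $x$ be one of them, and let $y$ be the other end of its rung. If $x$ carries a loop, the sum is $O_\prec(\Psi^2)$ by \eqref{law1}. Otherwise $x$ is joined by edges to vertices $a$ and $c$, and the sum is $O_\prec(\varrho\Psi^2)$ by \eqref{gain}. (Replacing $G$ with $\Go$ changes it by $O_\prec(1/b)$, and $1/b\leq\sqrt\eta\,\Psi^2$.) This sum is also negligible unless $a$ and $c$ are within $2\ell'$ of $y$. In both cases we gain the factor $\varrho$ over the corresponding sum in the majorant. So the graph is $O_\prec(\varrho^{l/2})$ times its majorant.

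In the majorant, choose $j$ edges which carry $\delta_{ac}$. They form paths, and cycles of length at least two, so they remove at least $j/2$ free indices. Explore the graph from the roots, one rung at a time. A root has $n$ possible values, the vertex through which a new rung is entered has at most $7\ell'$, and the other end of that rung has $W$. Each removed index saves a factor of at least $W$. The contribution is therefore at most
\[
n^2(7\ell'W)^l\,W^{-l}\,W^{-j/2}\,\Psi^{2l+2-j}\leq Cn^2(n^\nu/\eta)^l,
\]
because $W\Psi^2\geq1$. Since $\nu$ is arbitrary, the lemma follows. The case of one root is the same.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lequi}:]
We may assume $\|B\|=1$. Fix a small $\nu>0$ and $z=E''+in^{-1+\nu}$ with $|E''-E|\leq s$. For $0\leq r\leq s$ put $G=(M_r-z_{s-r})^{-1}$, $\eta_r=\Im z_{s-r}$ and $Y_r=\Tr B\,\Im G$. Then $\|B^{1/2}G\|_{HS}^2=Y_r/\eta_r$. By \eqref{gen}, the drift of $Y_r$ is at most
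\[
Y_r+2\|\CS[\Go]\|\,Y_r/\eta_r,\qquad\text{where }\|\CS[\Go]\|\prec n^{-\nu/2}.
\]
By the Cauchy--Schwarz inequality, the density of its quadratic variation is at most
\[
C\sum_{x,y}S_{xy}|(GBG)_{xy}|^2\leq C\,\f{Y_r}{\eta_r}\max_x\big\|B^{1/2}G\sqrt{S^x}\big\|_{HS}^2 .
\]

Split $G$ by spectral projections of $M_r$ into $O(\log n)$ parts. They correspond to the interval of radius $\max\{\eta_r,\eta_T\}$ about $\Re z_{s-r}$, the dyadic shells around it up to distance of order one, and the rest. If $\Pi$ is the projection of a part of radius $\eta'$, then $\|\Pi\sqrt{S^x}\|^2\prec1/\ell(\eta')$ by \eqref{count}. When $\eta_r\leq\eta_T$, the central part thus contributes $O_\prec(Y_r/(n\eta_r))$ to the squared norm. Each shell, and the central part when $\eta_r>\eta_T$, contributes $O_\prec(n/(\ell(\eta')\eta'))=O_\prec(n/g)$. The rest contributes $O(n/W)$. So the quadratic variation density is
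\[
O_\prec\Big(\f{Y_r}{\eta_r}\Big(\f{Y_r}{n\eta_r}+\f ng\Big)\Big).
\]

Let $Z_r=1+Y_r/(Y_0+n^{1+\nu}/g)$, which is polynomially bounded. For every fixed $k\geq2$, It\^o's formula gives
\[
\f d{dr}\E Z_r^k\leq C_k\Big(1+\f{n^{-\nu/3}}{\eta_r}\Big)\E Z_r^k .
\]
Since $\int_0^sdr/\eta_r\leq C\log n$, we get $\E Z_s^k\leq C_k$, that is, $Y_s\prec Y_0+n^{1+\nu}/g$. Moreover $\Im G_0(z_s)\leq C\,\Im G_0(E+is)$. If the eigenvalue of $u$ is within $n^{-1+\nu}$ of $E''$, then $\langle u,Bu\rangle\leq2n^{-1+\nu}Y_s$. A union bound over a grid of $E''$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lflow}:]
By a fine polynomial grid and the H\"older continuity of $M_r$, the resolvent bounds of Lemma \ref{lER} hold simultaneously for all times and spectral parameters. The same is true of \eqref{que}. Indeed, up to an arbitrarily small power of $n$, an eigenvector is a normalized combination of $O_\prec(1)$ eigenvectors at the nearest grid time.

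\medskip\noindent\textbf{Proof of (i):} For bulk eigenvectors put $f(x)=u_i(x)u_k(x)-\delta_{ik}/n$ and $\hat f(q)=\sum_xe^{-iqx}f(x)$. By Plancherel's identity and \eqref{que}, for each $q_0\in\f{2\pi}n\Z$,
\[
\sum_q|\hat S(q-q_0)|^2|\hat f(q)|^2=n\sum_y\Big|\sum_xS_{xy}e^{-iq_0x}f(x)\Big|^2\prec\f1g .
\]
So the sum of $|\hat f|^2$ over any interval of length $c/b$ is $O_\prec(1/g)$. By \eqref{symbol}, $\sum_q|\hat S(q)||\hat f(q)|^2\prec1/g$. Replacing $S$ with $\tilde S$ costs $O_\prec(1/b)$ by \eqref{count}. Hence
\begin{equation}\label{overlap}
n\sum_{x,y}\tilde S_{xy}u_i(x)u_k(x)u_j(y)u_l(y)=\delta_{ik}\delta_{jl}+O_\prec(1/g),
\end{equation}
which gives the estimates of $\Gamma$ and $c$.

Suppose that a bulk eigenvalue has multiplicity $d\geq2$ at a time when these bounds hold. Then $d\prec1$. By \eqref{overlap}, no nonzero symmetric matrix supported on its eigenspace vanishes on the band. So compression to the eigenspace maps the band matrices onto all symmetric $d\times d$ matrices. The nearby band matrices for which this eigenvalue keeps multiplicity $d$ therefore form a submanifold of codimension $d(d+1)/2-1\geq2$. Countably many such submanifolds cover all these matrices, and the Ornstein--Uhlenbeck process almost surely avoids them.

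\medskip\noindent\textbf{Proof of (ii):} Let $z_0=E_0+i\eta_T$ and $|E-E_0|\leq\eta_T$. We integrate the bound $\Tr\Go\prec1/\Im z$ from $E+in^{-1+\nu}$ up to $E+i\eta_T$, and then across to $z_0$. The segment below $E+in^{-1+\nu}$ changes $\Im\log\det(M-z)$ by $O_\prec(n^\nu)$, by \eqref{count}. Thus, with a deterministic constant $C_n$,
\[
\#\{j:\lambda_j<E\}-\psi(E)=-\f1\pi\Im\log\det(M_r-z_0)+C_n+O_\prec(1).
\]
The drift of $\log\det(M_r-z_0)$ is $-(z_0+2m)\Tr\Go-\Tr\Go\CS[\Go]$, and its quadratic variation density is at most $C\sum S_{xy}|G_{xy}|^2$. Both are $O_\prec(n\Psi^2)=O_\prec(1/\eta_T)$. Since $r\leq\eta_T$, the logarithm changes by $O_\prec(1)$. This proves (ii).

\medskip\noindent\textbf{Proof of (iii):} We have $\Gamma_{jk}=\sum_q(\hat S(q)-\f1{2W})|\langle u_k,e_qu_j\rangle|^2$, so $\sum_k|\Gamma_{jk}|\leq CL\log n$. We use this for the eigenvalues outside the bulk, and (i) for the others. Let $|z-\lambda_j|=K/n$ and $\eta=|\Im z|\geq n^{-1+\nu}$. Then, summing over all $k$,
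\[
\f1n\sum_k\f{c_{jk}}{\lambda_k-z}=\sum_{x,y}\tilde S_{xy}u_j(x)^2G_{yy}+\f1n\sum_k\f{\Gamma_{jk}}{\lambda_k-z}=m(z)+O_\prec\Big(\f1{n\eta}\Big).
\]
Let $J=\{\lambda:|\psi(\lambda)-X_j|\leq K\}$ and
\[
H(z)=\f1n\sum_{|k-j|>K}\f{c_{jk}}{\lambda_k-z}-\int_{J^c}\f{\rho(\lambda)\,d\lambda}{\lambda-z}.
\]
This function is holomorphic in $|z-\lambda_j|\leq2K/n$. It is $O_\prec(1)$ there, because $\sum_kc_{jk}\leq Cn$. By (i) and (ii), the terms $|k-j|\leq K$ of the previous sum equal the integral over $J$ up to $O_\prec(1/(n\eta))$. Hence $H\prec\min\{1,1/(n\eta)\}$ on the circle $|z-\lambda_j|=K/n$. The mean value property gives $H(\lambda_j)\prec1/K$. Since $\lambda_j/2=\mathrm{p.v.}\int\rho(\lambda)(\lambda_j-\lambda)^{-1}d\lambda$, we obtain
\[
F_j=\f1n\sum_{0<|k-j|\leq K}\f1{\lambda_j-\lambda_k}-\mathrm{p.v.}\int_J\f{\rho(\lambda)\,d\lambda}{\lambda_j-\lambda}+O_\prec\Big(\f{R_j(X)}K\Big).
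\]
In the variable $y=\psi(\lambda)$ we have
\[
\f1{n(\lambda_j-\lambda)}=\f{\rho(\lambda_j)}{X_j-y}+r(y),\qquad|r|\leq\f Cn,\quad|r'|\leq\f C{n^2}.
\]
The first term has zero principal value over $\psi(J)$. By (ii), the sum and the integral of $r$ differ by $O_\prec(1/n)$. This proves (iii).

\medskip\noindent\textbf{Proof of (iv):} Fix $E$ within $\eta_T$ of $E_0$, and put $x_j=n(\lambda_j-E)$. Let $\chi\in C_c^\infty(-3,3)$ be nonnegative and equal to one on $[-2,2]$. Let $\varphi(x)=\sqrt{x^2+\epsilon^2}$ with $0<\epsilon<1$, and let $N_0\prec1$ be the number of $x_j$ in $[-4,4]$. The function
\[
\Phi=\sum_{j,k}\chi(x_j)\chi(x_k)\varphi(x_j-x_k)
\]
is smooth in $M$, and $\partial\Phi/\partial x_j=h(x_j)$, where $h(x)=2\partial_x\sum_k\chi(x)\chi(x_k)\varphi(x-x_k)$. The spectrum is almost surely simple at a fixed time. By \eqref{sde}, the identity $\E\CL\Phi=0$ reads
\[
\E\Big[\sum_{j,k}\Gamma_{jk}\f{\partial^2\Phi}{\partial x_j\partial x_k}+\sum_{j<k}c_{jk}\f{h(x_j)-h(x_k)}{x_j-x_k}-\f12\sum_j\lambda_jh(x_j)\Big]=0 .
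\]
The only terms which are not bounded uniformly in $\epsilon$ contain $\varphi''\geq0$, and they have a positive sign. More precisely, the Hessian of $\Phi$ is at least $-CN_0$ on the $N_0$ relevant coordinates, $|h|\leq CN_0$, and
\[
h'(x)\geq2\sum_k\chi(x)\chi(x_k)\varphi''(x-x_k)-CN_0 .
\]
So for $x_j<x_k$ in $[-4,4]$ the divided difference of $h$ is at least $-CN_0$. If both points lie in $[-2,2]$, it is at least $2\varphi'(x_k-x_j)/(x_k-x_j)-CN_0$. The pairs with one point outside $[-4,4]$ contribute $O_\prec(1)$, by (i), \eqref{count} and $\sum_kc_{jk}\leq Cn$. All the error terms are polynomially bounded, uniformly in $\epsilon$. Letting $\epsilon\downarrow0$ gives
\[
\E\sum_{-2\leq x_j<x_k\leq2}\f{c_{jk}}{x_k-x_j}\prec1 .
\]
We sum this over $O(K)$ values of $E$. The gaps longer than $1/n$ contribute $O_\prec(K)$ trivially.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lcoe}:]
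We use the theorem of Dyson and G\"unson \cite{Gu,Me}: the alternate points of two independent superposed COEs form a circular unitary ensemble (CUE). Thus the superposition is the union of two dependent CUEs, each of density one. Let $f$ be bounded and real. By the Cauchy--Schwarz inequality and Heine's formula,
\begin{equation}\label{laplace}
\Big(\E_{COE}\,e^{\sum_jf(Y_j)}\Big)^2\leq\E_{CUE}\,e^{2\sum_jf(Y_j)}=\det T\leq e^{\Tr(T-I)}=\exp\int(e^{2f}-1),
\end{equation}
where $T$ is the positive definite $N\times N$ Toeplitz matrix with symbol $e^{2f}$.

\medskip\noindent\textbf{Proof of (i):} The number of CUE points in an arc is a sum of independent Bernoulli variables with variance $O(\log N)$. So the first inequality in \eqref{laplace} gives $Y_j-Y_0-j\prec1$ at a fixed time. The differences $Y_j-Y_0$ are reversible. By the forward and backward martingale decomposition \cite{LZ}, their increments are bounded like Brownian increments, and the estimate extends from a grid to all times. The process $\sum_{-4K<j\leq4K}\rho_j^{-2}Y_j$ is a Brownian motion of variance $O(N\tau)$, which gives $Y_0\prec1$.

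Write $F_j'$ as a sum over $0<|k-j|\leq N/2$, with half weights at the two ends. The difference between $F_j'$ and the truncated sum is then a sum of odd functions of the $Y_j-Y_k$, with derivatives $O(K^{-2})$. It vanishes for equally spaced points, so it is $O_\prec(1/K)$. Finally, the pair correlation function of the COE is $O(x)$ at distance $x\leq1$, uniformly in $N$ \cite{Me}. This gives the bound on the $R_j(Y)$.

\medskip\noindent\textbf{Proof of (ii):} For $|f|\leq1$, \eqref{laplace} gives $\E\exp(\sum f(Y_j)-\int f)\leq\exp(C\|f\|_{L^2}^2)$. By scaling, for a COE and any bounded $f$,
\[
\sum_jf(Y_j)-\int f\prec\|f\|_{L^2}+\|f\|_\infty .
\]
Rotate $Y$ uniformly at random, which does not affect the claim. Apply the last bound to $f\one_I$, for all intervals $I$ with integer endpoints and all shifts $a\in n^{-4}\Z\cap[0,N]$. Passing to general $I$ and $a$ adds or removes $O_\prec(1)$ terms, and changes each of the other terms by at most $n^{-2}\|f\|_{H^1(I+[-1,1])}$. The $H^1$ norm controls the supremum on intervals of length at least one, so (ii) follows.
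\end{proof}

\end{document}
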